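# The Exact Price of Adaptive Weights in the Balanced Penalty Method for Split-Constrained Pareto Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Balanced Penalty (ABP) method of Hoang, Le and Thang minimizes a Chebyshev scalarization under a constraint on the objective vector. Its penalty weights may change arbitrarily between fixed positive bounds. We ask what this freedom costs the iterate at which the method is stopped. When the two relative weights range over intervals with endpoint ratio $\kappa$, the answer is the exponent

$$a(\kappa)=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

If the lower bound used by the method has gap $\sigma>0$, the squared constraint violations of the whole sequence are asymptotically $O(\sigma^{a(\kappa)})$. If the gap is zero and the step sizes are $(k+1)^{-\nu}$, they are $O(N^{-(1-\nu)a(\kappa)})$ at iteration $N$. For every $\kappa>1$ both exponents are optimal among dimension-free bounds, even when the constraint sets are half-spaces. In particular, the known $O(\sigma)$ bound along a subsequence does not extend to the full sequence.

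**Highlights**

- Last-iterate guarantees for ABP under arbitrary bounded weights.
- An exact exponent that depends only on the range of the weights.
- Matching instances of logarithmic dimension that use two weight settings.

**Keywords:** Multi-objective optimization; Split feasibility problem; Penalty method; Adaptive weights; Last-iterate convergence

## 1 Introduction

A decision maker in multi-objective optimization often supplies both a preference vector and a region $Q$ of acceptable outcomes. Requiring the objective vector to lie in $Q$ is a split feasibility constraint (Censor and Elfving, 1994; Byrne, 2002). Tuan et al. (2024) brought such constraints into controllable Pareto front learning. Hoang et al. (2026) formulated the resulting *Bi-Level Scalarized Split Problem* (BSSP) and proposed ABP, which follows a weighted sum of one optimality direction and two penalty gradients.

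The analysis of ABP asks only that the weights stay between positive bounds. This is attractive because weights are often set by feedback, as in multi-task loss balancing (Chen et al., 2018). Variable weights are also classical in projection methods (Aharoni and Censor, 1989). Let $\sigma$ be the amount by which the outcome constraint raises the optimal value. For $\sigma=0$, Hoang et al. prove convergence of the iterates, without a rate. For $\sigma>0$, they bound a merit function by $O(\sigma)$ along some subsequence. The weight bounds enter only the constant, so adaptivity appears to be nearly free.

The closest results on the last iterate concern a fixed objective. The subgradient method loses a logarithmic factor (Shamir and Zhang, 2013; Harvey et al., 2019), and Zamani and Glineur (2023) found its exact rate for constant steps. Attia et al. (2025) give an upper bound for smooth stochastic gradient descent whose exponent depends on the step size; that loss disappears as the steps shrink. In a different setting, time-dependent coefficients can destroy the regularity of linear parabolic equations (Fackler, 2017; Bechtel et al., 2024). Those constructions vary a whole operator, whereas ABP varies two numbers. We know of no earlier sharp last-iterate bound for arbitrarily reweighted convex penalties.

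**Contributions.**

1. **Guarantees for the whole sequence.** We prove the two bounds in the abstract, with constants independent of the dimension and of how often the weights change (Theorems 4.3 and 4.4).
2. **Optimality of the exponent.** We show that ABP attains the exponent $a(\kappa)$ in both regimes (Theorem 4.5). The loss is polynomial for every $\kappa>1$, although the steps tend to zero. For example, $a(9)=3/4$ and $a(100)=40/121$.
3. **A construction with two weights.** We use the switching frequency of two scalar weights to select among many hidden convex functions (Section 5).

Several ideas have precedents. The upper bound combines a moving reference point, as in Zamani and Glineur (2023), with a Moreau envelope as potential, as in Davis and Drusvyatskiy (2019). The lower bound uses averaging of rapidly switched gradient flows (see Plazotta and Zinsl, 2016). Its design is analogous to that of Kopecká and Paszkiewicz (2017), where a few projections imitate a long monotone chain.

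*Organization.* Section 2 gives preliminaries and Section 3 states the problem. Section 4 presents the algorithm and the main theorems. Section 5 describes the worst-case instances, and Section 6 concludes. The proofs for Sections 4 and 5 are in Appendix A.

## 2 Preliminaries

Let $\mathcal F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ have convex $C^1$ components. Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty, closed and convex.

**Definition 2.1 (Scalarization and downward hull).** Suppose each $z_i^*=\inf_Cf_i$ is finite. For a positive preference vector with $\sum r_i=1$, set

$$\varphi(x)=\max_i r_i\,(f_i(x)-z_i^*),\qquad Q^+=Q-\mathbb R^m_+ .$$

Write $D_1(x)=\operatorname{dist}(x,C)$, $D_2(x)=\operatorname{dist}(\mathcal F(x),Q^+)$, $H=\frac12D_1^2$ and $G=\frac12D_2^2$.

**Lemma 2.1.** *The functions $D_1,D_2$ are convex, and $H,G$ are convex and $C^1$. For all $x,z$,*

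$$\langle\nabla(\tfrac12D_i^2)(x),\,z-x\rangle\le D_i(x)\,\bigl(D_i(z)-D_i(x)\bigr).$$

*Proof.* The distance to $Q^+$ is convex. It is nondecreasing in each coordinate because $Q^+-\mathbb R^m_+=Q^+$. Hence $D_2$ is convex. Squared distances to convex sets are $C^1$. If $D_i(x)=0$, both sides vanish. Otherwise, multiply the gradient inequality for $D_i$ by $D_i(x)$. ∎

**Definition 2.2 (Schedules and flow lines).** A *schedule* divides $[0,T]$ into finitely many intervals, called *runs*, and gives each a sign. Write $\pi(t)\in\{+,-\}$ for the sign at time $t$. A *flow line* of two finite convex functions $U^\pm$ on a Euclidean space is a Lipschitz curve with $-\dot X\in\partial U^{\pi(t)}(X)$ almost everywhere.

Each starting point has a unique flow line, and $U^{\pi(t)}(X(t))$ is nonincreasing on each run (Brezis, 1973, Theorems 3.1 and 3.2). We write $g\in\partial_\epsilon U(x)$ if $U(z)\ge U(x)+\langle g,z-x\rangle-\epsilon$ for all $z$.

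**Lemma 2.2 (Tracking).** *Let $X$ be a flow line. Let $Z$ be piecewise Lipschitz with finitely many jumps, and suppose $-\dot Z+p(t)\in\partial_{\epsilon(t)}U^{\pi(t)}(Z)$ almost everywhere. Then*

$$\sup_t\|X-Z\|\le\|X(0)-Z(0)\|+\sum\|\text{jumps of }Z\|+\int\|p\|+\Bigl(2\int\epsilon\Bigr)^{1/2}.$$

*Proof.* Put $d=\|X-Z\|$. Adding the two subgradient inequalities gives $d\dot d\le\epsilon+\|p\|d$. For $\theta>0$ let $s(t)=(\theta^2+2\int_0^t\epsilon)^{1/2}$. Where $d>s$ we have $\dot d\le\dot s+\|p\|$. Thus $(d-s)_+$ grows at rate at most $\|p\|$ between jumps. Let $\theta\to0$. ∎

## 3 Problem formulation

The problem is

$$\min\ \varphi(x)\quad\text{subject to}\quad x\in C,\quad \mathcal F(x)\in Q^+. \tag{BSSP}$$

Denote its value by $\varphi^*$ and its solution set by $\Omega$. Put

$$\varphi_{\rm lb}=\inf_C\varphi,\qquad \sigma=\varphi^*-\varphi_{\rm lb},\qquad \Delta=(\varphi-\varphi_{\rm lb})_+ .$$

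For bounded ABP iterates, Hoang et al. (2026) show that $\liminf_k(\Delta+H+G)(x^k)=O(\sigma)$. We seek the corresponding bound for the $\limsup$, and the rate at the last iterate when $\sigma=0$.

## 4 Algorithm and convergence analysis

### 4.1 Algorithm and assumptions

If $\varphi(x^k)\ge\varphi_{\rm lb}$, let $g^k=r_i\nabla f_i(x^k)$ for an index attaining the maximum in $\varphi(x^k)$. Otherwise let $g^k=0$. In both cases $g^k\in\partial\Delta(x^k)$. For a fixed $\mu>0$, ABP is

$$d^k=\alpha_kg^k+\beta_k\nabla H(x^k)+\gamma_k\nabla G(x^k),\qquad x^{k+1}=x^k-\frac{\lambda_k\,d^k}{\max(\mu,\|d^k\|)} .$$

**Assumption 1.** In addition to the setting of Section 2:

- **(A1)** $Q^+$ is closed and $\Omega\ne\emptyset$.
- **(A2)** $\lambda_k>0$, $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$.
- **(A3)** The $\alpha_k$ lie between positive constants. The relative weights $w_{1,k}=\beta_k/\alpha_k$ and $w_{2,k}=\gamma_k/\alpha_k$ satisfy $0<\underline w_i\le w_{i,k}\le\overline w_i$.

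This assumption is in force throughout. Put

$$\kappa_i=\frac{\overline w_i}{\underline w_i},\qquad \kappa=\max(\kappa_1,\kappa_2),\qquad K=\frac{1+\kappa}{2\sqrt\kappa},\qquad a=a(\kappa)=\frac2{1+K}.$$

With $\hat d^k=d^k/\alpha_k$ and $h_k=\alpha_k\lambda_k/\max(\mu,\|d^k\|)$, a step reads $x^{k+1}=x^k-h_k\hat d^k$. Its length is at most $\lambda_k$.

### 4.2 Convergence results

#### 4.2.1 The key gradient inequality

We measure progress with the geometric means $\omega_i=(\underline w_i\overline w_i)^{1/2}$:

$$\Psi=\Delta+\omega_1H+\omega_2G .$$

Note that $\Psi=\sigma$ on $\Omega$. Given a Lipschitz constant $L_{\mathcal F}$ of $\mathcal F$, write $L=\omega_1+\omega_2L_{\mathcal F}^2$.

**Lemma 4.1.** *For all $k$, all $z$ and all $g\in\partial\Psi(z)$,*

$$\langle g-\hat d^k,\,x^k-z\rangle\le(K-1)\Psi(z).$$

*If $\mathcal F$ is $L_{\mathcal F}$-Lipschitz on a set containing $x^k$ and $z$, the left side is also at most $\sqrt{2\kappa L\Psi(z)}\,\|x^k-z\|$.* (Proof in Appendix A.1.)

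*For constant weights, $K=1$ and the first inequality is monotonicity of $\partial\Psi$.*

#### 4.2.2 The Lyapunov function

For $u>0$ define the scaled Moreau envelope

$$E_u(x)=\min_z\ \bigl\{u\Psi(z)+\tfrac12\|x-z\|^2\bigr\}.$$

**Lemma 4.2 (Lyapunov inequalities).** *If $u>(1+K)h_k$, then*

$$E_{u-(1+K)h_k}(x^{k+1})\le\Bigl(1-\frac{2h_k}u\Bigr)E_u(x^k)+\frac{\lambda_k^2}2. \tag{1}$$

*If $u>2h_k$, and $\mathcal F$ is $L_{\mathcal F}$-Lipschitz on a set containing $x^k$ and the minimizer in $E_u(x^k)$, then*

$$E_{u-2h_k}(x^{k+1})\le\Bigl(1-\frac{2h_k}u+h_k\sqrt{\frac{\kappa L}u}\Bigr)E_u(x^k)+\frac{\lambda_k^2}2. \tag{2}$$

(Proof in Appendix A.1.)

#### 4.2.3 Convergence theorems

**Theorem 4.3 (Positive gap).** *Let $x^*\in\Omega$, and suppose $\|x^k-x^*\|\le R$ for all large $k$, where $0<\sigma\le R^2$. Let $\mathcal F$ be $L_{\mathcal F}$-Lipschitz on $\overline B(x^*,3R)$. Then*

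$$\limsup_{k\to\infty}\Psi(x^k)\le5\,\sigma^{a}\,\bigl((1+\kappa L)R^2\bigr)^{1-a}.$$

*In particular, every cluster point $\hat x$ satisfies $D_i(\hat x)=O(\sigma^{a/2})$ and $\varphi(\hat x)\le\varphi^*+O(\sigma^a)$.* (Proof in Appendix A.2.)

**Theorem 4.4 (Zero gap).** *Let $\sigma=0$, $x^*\in\Omega$ and $\lambda_k=(k+1)^{-\nu}$ with $\frac12<\nu<1$. Put $R^2=\|x^0-x^*\|^2+\sum\lambda_k^2$. Then*

$$H(x^N)+G(x^N)=O\bigl(N^{-(1-\nu)a}\bigr).$$

*The constant depends only on $\mu$, $\nu$, the bounds in (A3), $R$, and a Lipschitz constant of $\mathcal F$ on $\overline B(x^*,3R)$.* (Proof in Appendix A.2.)

**Theorem 4.5 (Sharpness).** *Suppose $\kappa_0:=\sqrt{\kappa_1\kappa_2}>1$, and let $a'>a(\kappa_0)$. The following hold with $C$ and $Q$ half-spaces, $\mathcal F$ globally $2$-Lipschitz, $\alpha_k=1$, and*

$$(\beta_k,\gamma_k)\in\{(\underline w_1,\overline w_2),\ (\overline w_1,\underline w_2)\}.$$

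*(i) There are a constant $R$ and instances with arbitrarily small $\sigma>0$ and $n,m=O(\log(1/\sigma))$ that have the following property. For every $x^0$, $\mu$, step-size sequence and tie-breaking rule, some weight sequence gives $\|x^k-x^*\|\le R$ for all large $k$, with $x^*\in\Omega$, and*

$$\limsup_{k\to\infty}\ \min\{H(x^k),G(x^k)\}\ge\sigma^{a'}.$$

*(ii) Fix $\mu$ and the step sizes of Theorem 4.4. There is a constant $R$ such that, for infinitely many $N$, some instance with $\sigma=0$, $\operatorname{dist}(x^0,\Omega)\le R$ and $n,m=O(\log N)$ admits weights giving*

$$\min\{H(x^N),G(x^N)\}\ge N^{-(1-\nu)a'}.$$

(Proof in Appendix A.6.)

**Remark 4.6 (Summary).** For equal ranges $\kappa_1=\kappa_2>1$ we have $\kappa_0=\kappa$, so the exponents match. Table 1 compares them with the bounds that follow from Hoang et al. (2026).

| Regime | Earlier bound on $H+G$ | Bound for all late iterates, with optimal exponent |
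|---|---|---|
| $\sigma>0$ | $O(\sigma)$ along a subsequence | $O(\sigma^{a(\kappa)})$ |
| $\sigma=0$ | $O(N^{-(1-\nu)})$ at the best iterate | $O(N^{-(1-\nu)a(\kappa)})$ |

*Table 1. The cost of stopping at an arbitrary iterate.*

**Remark 4.7 (Number of weights).** The upper-bound proofs apply unchanged to any number of squared distance penalties, each with its own weight. Two weights therefore already produce the worst exponent. If only one weight varies, then $\kappa_0=\sqrt\kappa>1$, and the loss is still polynomial.

## 5 Worst-case instances

The proof of Theorem 4.5 has three stages. We identify vectors with linear functionals. The first stage is a polygon along which a chain of linear functions is descended in turn, while the values grow geometrically.

**Lemma 5.1 (Polygon).** *Let $\Gamma>1$ and $1/\Gamma<b<1$. There are $\tau\in(1/\Gamma,1)$, $C_1\ge1$, and $q,V>1$ with $V^{1-b}<q<V$, such that the following holds for every $J\ge1$. In $\mathbb R^{1+J}$ there are vectors $v,\ell_1,\dots,\ell_P$ with $\|v\|=V^J$ and $\|\ell_i\|\le C_1V^J$, and a polygonal path in the unit ball from $e_0$ to a point $\bar\xi$ whose $i$-th edge has direction $-\ell_i$. They satisfy:*

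- *(a) $v(e_0)=\ell_i(e_0)=1$ for all $i$.*
- *(b) On edge $i$ we have $\tau\le\tau v\le\ell_i$. Also, $\ell_h\le\ell_i$ for $h<i$, and $\ell_h\le v\le q^J$ for all $h$.*
- *(c) $v(\bar\xi)=q^J$ and $\ell_h(\bar\xi)\le\tau q^J$ for all $h$.*

(Proof in Appendix A.3.)

On edge $i$, a later function may exceed $\ell_i$ by a factor up to $\Gamma$. The second stage hides this excess behind an auxiliary coordinate, called a *gate*. A gate hides its function for as long as it can keep up with the switching, so raising the frequency reveals the functions in order. We repeat one fixed block of this construction at geometrically shrinking scales, which keeps the Lipschitz constants under control.

**Proposition 5.2 (Cascade).** *Let $K>1$ and $2/(1+K)<b<1$. There are $\Lambda>1>\delta>0$ with $\delta\ge(\delta/\Lambda)^b$, and $\rho_0>\rho_1>0$, such that the following holds for every $B\ge1$, with constants independent of $B$.*

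*A Euclidean space of dimension $O(B)$ carries functions $\rho^\pm$, each the maximum of $O(B)$ affine pieces of slope $O((\Lambda/\delta)^B)$. They have a flow line $X$ with $O(B)$ runs, $X(0)=0$ and $\sup\|X\|=O(1)$. Call $\rho(t)=\rho^{\pi(t)}(X(t))$ its level. Then:*

- *(a) $\rho^\mp\le K\rho^\pm$ wherever $\rho^\pm\ge0$.*
- *(b) $\rho^-(0)=\rho_1$ and $\rho(t)\ge\rho_0$. The length and level of the first run do not depend on $B$.*
- *(c) The maxima of the level over the runs sum to $O(\Lambda^B)$. The last run has sign $+$ and ends at a level $\asymp\Lambda^B$.*
- *(d) Each piece that is positive at $0$ is $O(1)$ along $X$. All pieces are nonpositive at some point of norm $O(1)$.*

(Proof in Appendix A.4.)

The third stage realizes this flow by ABP. Put $W^+=\operatorname{diag}(\underline w_1,\overline w_2)$ and $W^-=\operatorname{diag}(\overline w_1,\underline w_2)$. Let $U^\pm=\Delta+W^\pm_{11}H+W^\pm_{22}G$.

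**Proposition 5.3 (Excursion).** *Let $a(\kappa_0)<b<1$ and $S>0$. There are $c,R>0$ and, for all large $B$, numbers $0<s_0<s_1$ that decrease geometrically in $B$ and satisfy $s_1\ge cs_0^b$. For each such $B$ there are two instances with $n,m=O(B)$, half-spaces $C,Q$, a $2$-Lipschitz $\mathcal F$ and a solution of norm at most $R$, such that:*

*(a) The first has $\sigma=0$. The second has $\sigma\asymp s_0^2$, and its $U^-$ has a unique minimizer $x^-$, with $\|x^-\|\le s_1/2$.*

*(b) Each has a schedule on some $[0,T]$, with first run of length at least $cs_0^{-2}$, that has the following property. Start ABP at $\|x^{k_0}\|\le s_1$ with $\alpha_k=1$. Use the weights $W^{\pi(t_k)}$ while $t_k=\sum_{k_0\le l<k}h_l$ is less than $T$. Suppose $\sum_{k\ge k_0}h_k^2\le S$, and $h_k\le1/B$ for each step that ends after the first run. Then the schedule is completed inside $\overline B(0,R)$, and some iterate with $t_k\ge cs_0^{-2}$ has $\min\{H,G\}\ge cs_1^2$.*

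(Proof in Appendix A.5.)

## 6 Conclusion

*Summary of results.* Bounded reweighting costs the best ABP iterate a constant factor. At the last iterate it multiplies the exponent by $4\sqrt\kappa/(1+\sqrt\kappa)^2$. The merit $\Psi$ is computable, so the loss can be avoided by returning the iterate of least merit.

*Limitations and future work.* When $\kappa_1\ne\kappa_2$, we locate the optimal exponent only between $a(\max\kappa_i)$ and $a(\sqrt{\kappa_1\kappa_2})$. Sharpness is proved for the two constraint violations and for $\Psi$, not for the objective error alone. The dimension of our instances grows logarithmically, and the behavior in fixed dimension is open. Finally, the weights are chosen adversarially, so a particular feedback rule may do better.

## Appendix A. Full proofs for Sections 4 and 5

### A.1 Gradient and Lyapunov inequalities

**Proof of Lemma 4.1.** Write $x=x^k$, $w_i=w_{i,k}$ and $t_i=D_i(z)-D_i(x)$. Use monotonicity of $\partial\Delta$, and apply Lemma 2.1 at both $x$ and $z$:

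$$\langle g-\hat d^k,x-z\rangle\le\sum_i\bigl(w_iD_i(x)-\omega_iD_i(z)\bigr)t_i=\sum_i\bigl[(w_i-\omega_i)D_i(z)t_i-w_it_i^2\bigr].$$

Let $s=w_i/\omega_i\in[\kappa^{-1/2},\kappa^{1/2}]$. Maximizing over $t_i$ bounds the $i$-th term by

$$\Bigl(\frac{s+s^{-1}}2-1\Bigr)\frac{\omega_iD_i(z)^2}2\le(K-1)\frac{\omega_iD_i(z)^2}2 .$$

Summing gives the first claim. For the second, drop $-w_it_i^2$ and use $|w_i-\omega_i|\le\sqrt\kappa\,\omega_i$. Then apply Cauchy–Schwarz with $\sum\omega_it_i^2\le L\|x-z\|^2$. ∎

**Proof of Lemma 4.2.** Let $z$ attain $E_u(x^k)$, so that $g=(x^k-z)/u\in\partial\Psi(z)$. Testing the new envelope at the same $z$ gives

$$E_{u-ch_k}(x^{k+1})\le E_u(x^k)-ch_k\Psi(z)-\frac{h_k}u\|x^k-z\|^2+h_k\langle g-\hat d^k,x^k-z\rangle+\frac{\lambda_k^2}2 .$$

Note that $2\Psi(z)+\|x^k-z\|^2/u=2E_u(x^k)/u$. Taking $c=1+K$ and the first bound of Lemma 4.1 gives (1). Taking $c=2$ and the second bound gives (2), because $\sqrt{2u\Psi(z)}\,\|x^k-z\|\le E_u(x^k)$. ∎

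### A.2 Upper bounds

**Proof of Theorem 4.3.** The directions $d^k$ are bounded, so $h_k\to0$ and $\sum h_k=\infty$. Put $\bar E(u)=\limsup_kE_u(x^k)$.

*Step 1.* Let $c>0$, and let $\psi$ be positive and continuous on $[u',u'']\subset(0,\infty)$. Suppose that, for large $k$ and $u'+ch_k\le u\le u''$,

$$E_{u-ch_k}(x^{k+1})\le(1-ch_k\psi(u))E_u(x^k)+\lambda_k^2/2 .$$

We claim that

$$\bar E(u')\le\exp\Bigl(-\int_{u'}^{u''}\psi\Bigr)\bar E(u''). \tag{3}$$

For large $N$, set $u_N=u'$ and $u_k=u_{k+1}+ch_k$. Let $l$ be the least index with $u_l\le u''$. As $N\to\infty$, we have $l\to\infty$ and $u_l\to u''$. Iterating, and using that $E_u$ is nondecreasing in $u$, gives

$$E_{u'}(x^N)\le\exp\Bigl(-\sum_{k=l}^{N-1}ch_k\psi(u_k)\Bigr)E_{u''}(x^l)+\tfrac12\sum_{k\ge l}\lambda_k^2 .$$

The sum in the exponent is a Riemann sum whose mesh tends to zero. This proves (3).

*Step 2.* Let $\hat u=1/(1+\kappa L)$. Testing at $x^*$ gives $\bar E(R^2/\sigma)\le\frac32R^2$. Apply (1) and (3) with $c=1+K$ and $\psi=a/u$:

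$$\bar E(\hat u)\le\tfrac32R^2(\hat u\sigma/R^2)^a .$$

*Step 3.* For $u\le\hat u$ and large $k$, the minimizer $z$ in $E_u(x^k)$ has $\|x^k-z\|^2\le2u\sigma+R^2\le3R^2$. It therefore lies in $\overline B(x^*,3R)$. Apply (2) and (3) with $c=2$ and $\psi=1/u-\frac12\sqrt{\kappa L/u}$. Since $\kappa L\hat u<1$, this gives

$$\bar E(u)/u\le \mathrm e\,\bar E(\hat u)/\hat u\qquad(0<u<\hat u).$$

Finally, $\Psi(x)\le E_u(x)/u+u\|g\|^2/2$ for $g\in\partial\Psi(x)$, and these subgradients are bounded along the iterates. Let $u\to0$ and use $3\mathrm e/2<5$. ∎

**Proof of Theorem 4.4.** Each $\hat d^k$ is a subgradient of a nonnegative convex function that vanishes at $x^*$. Hence $\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\lambda_k^2$. The iterates stay in $\overline B(x^*,R)$, and $h_k\asymp\lambda_k$.

Set $u_N=1$, $u_k=u_{k+1}+(1+K)h_k$ and $\bar h=(1+K)\sup h_k$. Since $u_k\le u+\bar h$ for $u\in[u_{k+1},u_k]$,

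$$1-\frac{2h_k}{u_k}\le\exp\Bigl(-a\int_{u_{k+1}}^{u_k}\frac{du}{u+\bar h}\Bigr)=\Bigl(\frac{u_{k+1}+\bar h}{u_k+\bar h}\Bigr)^a .$$

Iterating (1) yields

$$E_1(x^N)\le\tfrac12(1+\bar h)^a\Bigl[R^2u_0^{-a}+\sum_{k<N}\lambda_k^2u_{k+1}^{-a}\Bigr].$$

We have $u_{k+1}\gtrsim(N-k)N^{-\nu}$. Splitting the sum at $N/2$ bounds the bracket by

$$O\Bigl(N^{-(1-\nu)a}\bigl(1+N^{1-2\nu}\log(2N)\bigr)\Bigr)=O\bigl(N^{-(1-\nu)a}\bigr).$$

The function $(\omega_1D_1^2+\omega_2D_2^2)^{1/2}$ is $\sqrt L$-Lipschitz on $\overline B(x^*,3R)$. Comparing $x^N$ with the minimizer in $E_1(x^N)$ gives $(\omega_1H+\omega_2G)(x^N)\le(1+L)E_1(x^N)$. ∎

### A.3 The polygon: proof of Lemma 5.1

*Step 1: parameters.* Choose $\theta\in(1-b,\,1-1/\Gamma)$ and an integer $I\ge2$ with $\theta(I-1)/I>1-b$. For $c>0$ put

$$V=\sqrt{1+c^2},\qquad d=\theta c^2\frac{I+1}{2I},\qquad q=1-d+\theta c^2,\qquad \tau=\frac{1-d-\theta}q .$$

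As $c\to0$,

$$\tau\to1-\theta,\qquad \frac{\log q}{\log V}\to\theta\frac{I-1}I,\qquad \frac{qd}{V^2-q}\to\frac{\theta(I+1)}{2I-\theta(I-1)}<\theta .$$

Fix $c$ so small that $1/\Gamma<\tau<1$, $V^{1-b}<q<V$ and $qd\le\theta(V^2-q)$.

Let $\hat e_j=V^{j-1}e_j$, $v_0=e_0$, $v_j=v_{j-1}+c\hat e_j$ and $v=v_J$. Then $\|v_j\|=V^j$. Define, in lexicographic order,

$$\ell_{j,i}=v_{j-1}-\frac I{ic}\,\hat e_j\qquad(1\le j\le J,\ 1\le i\le I).$$

Property (a) and the norm bounds are immediate.

*Step 2: one round.* In round $j$ use the coordinates $p=v_{j-1}(\xi)/q^{j-1}$ and $s=\hat e_j(\xi)/q^{j-1}$. The round starts at $(p,s)=(1,0)$. Its $i$-th edge follows $-\ell_{j,i}$ until $s=i\theta c/I$.

On this edge $dp/ds=-ic/I$. Hence the round ends at $(1-d,\theta c)$, and $v(\xi)/q^{j-1}=p+cs$ is nondecreasing from $1$ to $q$. The next round therefore starts as required. On edge $(j,i)$,

$$\ell_{j,i}(\xi)\ge q^{j-1}(p-\theta)\ge\tau q^j\ge\tau v(\xi)\ge\tau. \tag{4}$$

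At the end of the round, $\ell_{j,I}(\xi)=\tau q^j$. By (4), $\|\xi\|$ decreases along every edge, so the path stays in the unit ball.

*Step 3: later rounds.* Round $l>j$ changes the projection of $\xi$ onto $\operatorname{span}(e_0,\dots,e_j)$ by $-d(q/V^2)^{l-1}v_j$. Since $\langle\hat e_j,v_j\rangle=cV^{2(j-1)}$, all later rounds together lower the coordinate $s$ of round $j$ by at most

$$\frac{cqd}{V^2-q}\le\theta c .$$

Thus $\xi_1,\dots,\xi_J$ are nonnegative on the whole path. It follows that $\ell_{j,1}\le\dots\le\ell_{j,I}\le v$ there. Moreover $\langle\ell_{j,I},v_j\rangle=0$, so $\ell_{j,I}$ keeps the value $\tau q^j$ after round $j$. Together with (4), these facts give (b) and (c). ∎

### A.4 The cascade: proof of Proposition 5.2

*Step 1: parameters and pieces.* Apply Lemma 5.1 with $\Gamma=(1+K)/2$. Choose $\tau',\epsilon>0$ with $1/\Gamma\le\tau'-2\epsilon$ and $\tau'+\epsilon\le\tau$. Put

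$$\Lambda=\frac{\tau q^J}{\tau'},\qquad \delta=\frac{\epsilon\Lambda}{7C_1V^J},\qquad \eta=\min\Bigl\{\frac\delta2,\ \frac\epsilon{C_1V^J}\Bigr\}.$$

Because $V^{1-b}<q<V$, we can fix $J$ so large that

$$\Lambda\ge\max(3\Gamma,1/\epsilon),\qquad \delta\le\tfrac14,\qquad \delta\ge(\delta/\Lambda)^b .$$

The coordinates are blocks $\xi^j\in\mathbb R^{1+J}$ for $0\le j\le B$, and gates $\zeta^j\in\mathbb R^P$ for $1\le j<B$. The squared norm is

$$\sum_j\delta^{2j}\Bigl(\|\xi^j\|^2+\sum_i(\zeta^j_i/M_i)^2\Bigr),$$

where the $M_i$ are chosen in Step 4. The initial point has $\xi^0=\bar\xi$, $\xi^j=-e_0$ for $j\ge1$, and $\zeta=0$. At the end we translate it to the origin.

For $0\le j<B$ define the *transfer piece*

$$T_{j+1}=\Lambda^j\bigl[\tau(v(\xi^j)-1)-\delta V^J(\xi_0^{j+1}+1)\bigr].$$

Let $\mathcal A^\pm$ consist of the *gated pieces* $\Lambda^j(\ell_i(\xi^j)\pm\zeta_i^j)$ for $1\le j<B$. Add the transfer pieces to $\mathcal A^+$. Define $\rho^\pm$ as the maximum of the functions in $\mathcal A^\pm\cup K^{-1}\mathcal A^\mp$. This gives (a).

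Motion along $-\nabla T_{j+1}$ increases $\xi_0^{j+1}$ and moves $\xi^j$ by at most $\delta$ times as much. Call block $j$ *parked* if $\|\xi^j-\bar\xi\|\le4\delta$. If it is parked and $|\xi_0^{j+1}|\le2$, then Lemma 5.1(c) and the choice of $\delta$ give

$$\ell_i(\xi^j)\le\tau\Lambda\quad\text{for all }i,\qquad \frac1\Gamma\le\frac{T_{j+1}}{\Lambda^{j+1}}\le\tau. \tag{5}$$

Write $\ell=\ell_i(\xi^j)$ and $\zeta=\zeta_i^j$. This gate contributes $\Lambda^j\max\{\ell\pm\zeta,(\ell\mp\zeta)/K\}$ to $\rho^\pm$. We use two positions:

- The gate is *closed* if $\zeta=0$. It then contributes at most $\Lambda^j\ell_+$.
- Under sign $\pm$, it is *open* if $\zeta=\mp\frac{K-1}{K+1}\ell$. It then contributes exactly $\Lambda^j\ell/\Gamma$.

In every position it contributes at least $\Lambda^j\ell/\Gamma$.

*Step 2: the induction.* We build the flow line in phases $0,\dots,B-1$, installing pieces as we go. In phase $0$ only $T_1$ is installed, and we run with sign $+$ until $\xi_0^1=0$. At the start of phase $j\ge1$ we maintain the following:

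- The level has always been positive, and all gates have been bounded by $2\Lambda$ in absolute value.
- Block $j$ has stayed in $[-1,0]e_0$ and is now at $0$. Its gates and all later blocks have not moved.
- $\|\xi^{j-1}-\bar\xi\|\le2\delta+\eta$, and $\|\xi^l-\bar\xi\|\le3\delta+\eta\sum_{i=0}^{j-1-l}\delta^i$ for $l\le j-2$.

By (5), these hold after phase $0$.

Now install $T_{j+1}$ and the gated pieces of block $j$. They are nonpositive along the entire past, by Lemma 5.1(a). Hence the past remains an exact flow line.

During phase $j$, divide values by $\Lambda^j$, lengths by $\delta^j$ and time by $\delta^{2j}/\Lambda^j$. This rescaling preserves flow lines.

*Step 3: a comparison curve.* Start a curve $Z$ at the current point. It has legs $0,\dots,P+1$, as follows.

| Leg | Sign | Velocity and end point | Nominal level $\bar\rho$ | Gates of block $j-1$ | Gates of block $j$ |
|---|---|---|---|---|---|
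| $0$ | $+$ | $-\nabla T_j$, until $\xi^j=e_0$ | $T_j$ | open | open |
| $1\le i\le P$ | alternating | $\dot\xi^j=-\ell_i$, along edge $i$ | $\ell_i(\xi^j)$ | closed | closed for $h<i$, open for $h>i$ |
| $P+1$ | $+$ | $-\nabla T_{j+1}$, until $\xi_0^{j+1}=1$ | $T_{j+1}$ | closed | open |

Gates jump whenever the table requires it, and unlisted coordinates stay fixed. Block $0$ has no gates.

For $1\le i\le P$, let $\theta_i$ be the duration of leg $i$, and split the leg into $2N_i$ equal runs of alternating sign. On this leg gate $i$ starts at $0$ and obeys $\dot\zeta_i^j=\mp M_i^2$. Thus $|\zeta_i^j|\le\epsilon_i:=M_i^2\theta_i/(2N_i)$.

Block $j-1$ moves by at most $\delta$ along $Z$, and older blocks stay fixed. They are all parked, since $3\delta+2\eta\le4\delta$. On the last leg, block $j$ stays within $2\delta$ of $\bar\xi$.

We claim that no contribution exceeds $\bar\rho$, except that of gate $i$ on leg $i$. By (5), the pieces $T_l$ with $l<j$ and the gates of blocks $l\le j-2$ contribute at most $3/\Lambda\le1/\Gamma$. For the others:

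- On leg $0$, $\bar\rho\ge1/\Gamma$. Every open gate contributes at most $1/\Gamma$, and $T_{j+1}\le0$.
- On leg $i$, $\bar\rho\ge\tau v(\xi^j)\ge\tau$. The piece $T_j$ and the gates of block $j-1$ contribute at most $\tau$. By Lemma 5.1(b), gates $h<i$ contribute at most $\bar\rho$, and gates $h>i$ at most $v(\xi^j)/\Gamma\le\bar\rho$. Also $T_{j+1}\le\tau v(\xi^j)$.
- On leg $P+1$, $\bar\rho\ge\Lambda/\Gamma\ge1$. The open gates contribute at most $\tau\Lambda/\Gamma$. The piece $T_j$ and the closed gates contribute at most $\tau$.

This proves the claim. Disregard the motion of the open gates for a moment. Then $-\dot Z$ is a subgradient of $\rho^+$ on the first and last legs. On leg $i$ it is the gradient of $\ell_i\pm\zeta_i^j$, which is a $2\epsilon_i$-subgradient of $\rho^\pm$.

*Step 4: tracking.* Apply Lemma 2.2, with the motion of the open gates as the term $p$. Gate $i$ of block $j$ jumps $O(1+N_1+\dots+N_{i-1})$ times. A gate of block $j-1$ jumps at most twice. In the coordinate $\zeta$, each jump and the total continuous variation of each gate are bounded independently of $j$, $B$ and all $M_h,N_h$. Hence the flow line with the same schedule satisfies

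$$\sup\|X-Z\|\le C_2\sum_{i=1}^P\Bigl(\frac{1+N_1+\dots+N_{i-1}}{M_i}+\frac{M_i}{\sqrt{N_i}}\Bigr),$$

with $C_2$ independent of those quantities. Choose $M_1,N_1,M_2,N_2,\dots$ in this order so that the right side is at most $\eta$. The same choice serves all phases and all $B$.

*Step 5: closing the induction.* The error in $\xi_0^{j+1}$ is at most $\eta/\delta\le\frac12$. So $X$ first reaches $\xi_0^{j+1}=0$ during the last leg, and we end the phase at that moment. Only $T_{j+1}$ involves block $j+1$, and it can only increase $\xi_0^{j+1}$. This gives the second invariant.

The error in block $l\le j$ is at most $\eta\delta^{j-l}$. With the displacements recorded in Step 3, this gives the third invariant.

Along $X$, the rescaled level is at least $1/\Gamma$ on the first and last legs, by (5). On leg $i$ it is at least $(\tau-\eta C_1V^J)/\Gamma\ge\tau'/\Gamma$. Also $\ell_h(\xi^l)\le2\Lambda$ for every installed gate. If $\zeta_h^l>2\Lambda$, the pieces containing $-\zeta_h^l$ are negative and therefore inactive, so $\dot\zeta_h^l\le0$. The case $\zeta_h^l<-2\Lambda$ is symmetric. This gives the first invariant.

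*Step 6: conclusion.* Return to the original units. The level is at least $\rho_0=\tau'\Lambda/\Gamma$ throughout, and at most $4\Lambda^{j+1}$ in phase $j$. It ends at or above $T_B\ge\Lambda^B/\Gamma$. Each phase has a bounded number of runs.

At the initial point, only $T_1$ and its multiple $T_1/K$ are positive. Thus $\rho_1=(\tau'\Lambda-\tau)/K<\rho_0$. By (5), $T_1\le\Lambda$ along $X$. Replacing $\xi^0$ by $0$ in the initial point makes every piece negative. This proves (b)–(d). The bounds on slopes and on $\|X\|$ follow from the definition of the norm. ∎

### A.5 Realization by ABP: proof of Proposition 5.3

Apply Proposition 5.2 with $K=(1+\kappa_0)/(2\sqrt{\kappa_0})$. For a small $\epsilon_0\in(0,\frac12)$, put

$$s_0=\epsilon_0(\delta/\Lambda)^B,\qquad s_1=\Lambda^Bs_0=\epsilon_0\delta^B\ge\epsilon_0s_0^b .$$

Implicit constants below are independent of $\epsilon_0$ and $B$. We fix $\epsilon_0$ in Step 5 and take $B$ large.

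*Step 1: the instances.* Let $\vartheta=\sqrt{\kappa_0}$ and $p=(\omega_2/\omega_1)^{1/2}$. Define

$$y^+=\Bigl(\vartheta,\frac1p\Bigr),\quad y^-=\Bigl(1,\frac\vartheta p\Bigr),\quad n^+=\frac{(1,p\vartheta)}{2\vartheta},\quad n^-=\frac{(\vartheta,p)}{2\vartheta}.$$

With $c^+=2\vartheta^2\underline w_1$ and $c^-=2\overline w_1$, direct calculation gives

$$W^\pm y^\pm=c^\pm n^\pm,\qquad \langle n^\pm,y^\pm\rangle=1,\qquad \langle n^\mp,y^\pm\rangle=K. \tag{6}$$

For the second instance only, add to $\rho^-$ the smooth convex piece

$$A_0(X)=\rho_1\sqrt{1+\epsilon_1\|X\|^2}.$$

Choose $\epsilon_1>0$, independently of $B$, so that $A_0<\rho_0$ along the flow line. The flow line and its level are then unchanged.

The decision variable is $x=(X,y,y_0)$, with $y=(y_1,y_2)$ and $y_0\in\mathbb R$. For each piece $A$ of $\rho^\pm$ define a *wall*

$$\hat A(x)=m_A\bigl(s_0A(X)-\langle n^\pm,y\rangle\bigr).$$

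Take $m_A=C_3s_0$ if $A(0)>0$, and $m_A=C_3s_1$ otherwise. By Proposition 5.2(a), (c) and (d), we can fix $C_3$ so that $m_A\ge2c^\pm s_0A$ along the flow line. Add two more walls, $\pm s_1y_0$, and list all walls as $\hat A_1,\dots,\hat A_{m-1}$. Their gradients are $O(s_1)$.

Let $\chi(s)=\mathrm e^s$ for $s\le0$ and $\chi(s)=1+s$ for $s\ge0$. Set $r_i=1/m$ and

$$f_i=m\chi(\hat A_i)\ \ (i<m),\qquad f_m=\chi(y_2),\qquad C=\{y_1\le0\},\qquad Q=\{z\in\mathbb R^m:z_m\le1\}.$$

The objectives are convex and $C^1$. The Lipschitz constant of $\mathcal F$ is at most $1+O(m^{3/2}s_1)\le2$.

The walls and $y_2$ are unbounded below on $C$, so $z^*=0$. The largest wall is nonnegative everywhere, so $\varphi\ge1$. Equality holds at $(0,(0,y_2),0)\in C$ when $y_2$ is a large constant multiple of $s_0$. Therefore

$$\Delta=\max\{\hat A_1,\dots,\hat A_{m-1},\ \chi(y_2)/m-1\},\qquad H=\tfrac12(y_1)_+^2,\qquad G=\tfrac12(y_2)_+^2 .$$

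The last entry in $\Delta$ is inactive when $y_2\le1$.

*Step 2: proof of (a).* The feasible set is $\{y_1,y_2\le0\}$. In the first instance, Proposition 5.2(d) provides a feasible point of norm $O(1)$ with $\Delta=0$.

In the second instance $\Delta(0)=O(s_0^2)$, while on the feasible set

$$\Delta\ge\max\bigl\{C_3s_0\bigl(s_0A_0(X)+\langle n^-,-y\rangle\bigr),\ s_1|y_0|\bigr\}.$$

Hence $\sigma\asymp s_0^2$, and $\Omega$ is nonempty and lies within $O(1)$ of the origin.

Let $\theta=c^-\rho_1/C_3\le\frac12$. Then

$$U^-\ge\theta\hat A_0+(1-\theta)s_1|y_0|+\tfrac12\langle W^-y_+,y_+\rangle .$$

The right side is separable. By (6), its unique minimizer is $x^-=(0,s_0\rho_1y^-,0)$. At this point all walls are nonpositive, by (6) and Proposition 5.2(a), and $\hat A_0=0$. So the two sides agree there, and $x^-$ is the unique minimizer of $U^-$. Its norm is $O(s_0)\le s_1/2$.

*Step 3: a comparison curve.* Put $Z=(X(t),\,s_0\rho(t)y^{\pi(t)},\,0)$. Under sign $\pm$, (6) shows that a wall from $\rho^\pm$ equals $m_As_0(A-\rho)$, and a wall from $\rho^\mp$ equals $m_As_0(A-K\rho)$. All of these are nonpositive, so $\Delta(Z)=0$.

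Thus $\partial\Delta(Z)$ contains $0$ and the gradient of the wall of each active piece. For those pieces $m_A\ge c^\pm s_0\rho$. By convexity, $\partial\Delta(Z)$ contains $c^\pm s_0\rho\,(s_0g,-n^\pm,0)$ for every $g\in\partial\rho^\pm(X)$. Adding the penalty gradient and using (6),

$$(c^\pm s_0^2\rho\,g,\ 0,\ 0)\in\partial U^\pm(Z). \tag{7}$$

Reparametrize time so that the velocity of $X$ is multiplied by $c^\pm s_0^2\rho$. The first run now has length $\asymp s_0^{-2}$. By (7), $Z$ solves the flow equation of $U^\pm$ except for the motion of $y$. The level is monotone on each run, so Proposition 5.2(c) bounds the total variation of $y$, including jumps, by $O(s_1)$.

Let $\bar Z$ be the end point and $\bar y$ its $y$-component. Then $\bar y_1,\bar y_2\asymp s_1$. By (7), there is $\bar g\in\partial U^+(\bar Z)$ with $\|\bar g\|=O(\epsilon_0s_1)$. Append a run of sign $+$ and length $1/\epsilon_0$ on which $Z=\bar Z$. This completes the schedule. By Lemma 2.2, $Z$ stays within $O(s_1)$ of the flow line of $U^\pm$ from the origin.

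*Step 4: the iterates.* While $y_2^k\le1$, the $y_i$-component of $d^k$ is $w_{i,k}(y_i^k)_++O(s_1)$, for $i=1,2$. Also $h_k\le\sqrt S$. Hence $y_i$ can increase only when it is below a constant multiple of $s_1$, and then only by $O(s_1)$.

By induction, the iterates stay in a convex set $\{y_1,y_2\le C_4s_1\}$. On this set all subgradients of $U^\pm$ are $O(s_1)$. In particular $h_k\asymp\lambda_k$ for the given $\mu$, so the schedule is completed.

Interpolate the iterates linearly in the clock $t_k$. On a step containing no switch, $d^k$ is an $O(s_1^2h_k)$-subgradient at each interpolated point. The remaining $O(B)$ steps have total duration $O(1)$, and on them the flow equation holds up to a term of size $O(s_1)$. Lemma 2.2 puts the interpolant within $O(s_1)$ of the flow line in Step 3. Therefore

$$\|x^k-Z(t_k)\|=O(s_1).$$

This also gives the radius $R$.

*Step 5: the violation.* On the appended run, monotonicity of $\partial\Delta$ gives

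$$\langle d^k-\bar g,\ x^k-\bar Z\rangle\ge\min(\underline w_1,\underline w_2)\,\|y_+^k-\bar y\|^2 .$$

Expand $\|x^{k+1}-\bar Z\|^2$ and sum over the steps that begin in this run. Their $h_k$ sum to $\asymp1/\epsilon_0$. Using Step 4 and $\|\bar g\|=O(\epsilon_0s_1)$, we obtain

$$\sum h_k\|y_+^k-\bar y\|^2=O(s_1^2).$$

So one of these iterates has $\|y_+^k-\bar y\|=O(\sqrt{\epsilon_0}\,s_1)$. Fix $\epsilon_0$ small enough that this forces $y_i^k\ge\bar y_i/2$ for $i=1,2$. Then $H(x^k),G(x^k)\gtrsim s_1^2$. ∎

### A.6 Sharpness: proof of Theorem 4.5

Choose $b$ with $a(\kappa_0)<b<\min(a',1)$. Recall that $h_k\le\lambda_k/\mu$.

*(i)* Use the second instance of Proposition 5.3 with $S=1$. While the weights equal $W^-$,

$$\|x^{k+1}-x^-\|^2\le\|x^k-x^-\|^2-2h_k\bigl(U^-(x^k)-U^-(x^-)\bigr)+\lambda_k^2. \tag{8}$$

If these weights were kept forever, the iterates would be bounded and $\sum h_k=\infty$. By (8), a subsequence would then converge to the unique minimizer $x^-$.

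We can therefore hold $W^-$ until an index $k_0$ with $\|x^{k_0}\|\le s_1$ and $\sum_{k\ge k_0}\lambda_k^2\le\mu^2/B^2$. Play the schedule of Proposition 5.3(b), return to $W^-$, and repeat.

By that proposition and (8), from the first excursion on the iterates stay in a ball whose radius is independent of $B$. Each excursion contains an iterate with

$$\min\{H,G\}\gtrsim s_1^2\gtrsim s_0^{2b}\asymp\sigma^b .$$

For large $B$ this exceeds $\sigma^{a'}$. Finally, $B\asymp\log(1/\sigma)$.

*(ii)* Use the first instance with $S=\mu^{-2}\sum\lambda_k^2$, $k_0=0$ and $x^0=0$. We have $t_k=O(k^{1-\nu})$. A step ending after the first run therefore has an index exponentially large in $B$, so $h_k\le1/B$ for large $B$.

Proposition 5.3(b) gives an index $N$ with $N^{1-\nu}\gtrsim s_0^{-2}$ and

$$\min\{H(x^N),G(x^N)\}\gtrsim s_0^{2b}\gtrsim N^{-(1-\nu)b}.$$

Here $B=O(\log N)$, and $N\to\infty$ with $B$. For large $B$ the right side exceeds $N^{-(1-\nu)a'}$, including the implicit constant. ∎
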